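\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\def\t{\tau}
\def\e{\epsilon}
\def\R{\mathbb{R}}
\def\D{\mathcal{D}}
\def\J{\mathcal{J}}
\def\N{\mathcal{N}}
\def\Z{\mathcal{Z}}
\DeclareMathOperator*{\aplim}{ap\,lim}
\DeclareMathOperator{\essinf}{ess\,inf}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{The Critical H\"older Exponent of the Order in Fractional Variational
Problems with a Combined Caputo Derivative}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the H\"older exponent that the variable orders of a combined Caputo
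derivative need for the direct method of the calculus of variations. It is
$1-m$, where $m$ is the larger of the two orders. Above this exponent, Tonelli's
semicontinuity and existence theorems hold. If the orders depend only on the
integration variable and are rougher than this on a set of positive measure,
then the derivative is never closable and convex functionals lose lower
semicontinuity. For Weierstrass and Brownian orders below the threshold, the
graph of the derivative is dense. The same exponent is critical for the
statement that a function with zero left Caputo derivative is constant.

\medskip\noindent
\textbf{Keywords:} fractional calculus of variations; variable fractional order;
lower semicontinuity; closable operator; Abel equation.

\smallskip\noindent
\textbf{AMS Subject Classification:} 26A33; 45E10; 49J45.
\end{abstract}


\section{Introduction}

In the fractional calculus of variable order, the exponent of the memory kernel
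may depend on the running time $t$, on the integration variable $\t$, or on both
\cite{LH}. Tavares, Almeida and Torres \cite{TAT} combined a left and a right
Caputo derivative, of orders $\alpha$ and $\beta$, into one operator $\D$. They
obtained necessary conditions for the local minimizers of integrals of
$L(t,x,\D x)$; see also \cite{book}. Their orders are only assumed to be
continuous, and their curves are measured in the norm $\max|x|+\max|\D x|$.
In this paper we ask whether the completion in that norm is still a space of
curves. In other words, if $x_n\to0$ and $\D x_n\to f$ uniformly, must $f$ vanish?
If not, even $\int(\D x)^2dt$ fails to be lower semicontinuous, and the direct
method breaks down. The question also concerns models with random orders, which
were proposed in \cite{SCC}.

Earlier existence results do not meet this difficulty. They treat constant
orders \cite{Bourdin}, or general kernels with functionals that are coercive in a
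classical Sobolev space \cite{BOT}. The function spaces of \cite{AA} are built on
an order $\alpha(t)$. The work closest to ours is that of Zheng \cite{Zheng},
who inverts one-sided Abel operators of variable exponent, up to a Volterra term,
when the exponent is of class $C^1$; exponents depending on $t-\t$ are treated in
\cite{Zheng2}. We know of no earlier necessary condition on the order for
closability or semicontinuity.

Let $m$ be the larger of the two orders on the diagonal $t=\t$. We prove that the
critical H\"older exponent of the orders is $1-m$. Above it, $\D$ is closable and
Tonelli's theory holds. The two orders may cross, and no boundary condition is
needed. For orders depending on $\t$, we show that \emph{every} pair of orders
with a closable derivative has approximate increments $o(|h|^{1-m})$ almost
everywhere. Under a slightly stronger form of roughness, on any set of positive
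measure, all pairs of continuous functions are uniform limits of pairs
$(x_n,\D x_n)$. Thus, for orders driven by a Brownian path, the theory holds if
$m$ stays above $1/2$ and collapses if $m$ ever drops below $1/2$. We also
construct an order, H\"older continuous of all exponents below $1-m$, for which a
nonconstant smooth function has zero left Caputo derivative. We do not obtain a
complete criterion at the critical exponent itself.

The value $1-m$ is suggested by Young's theorem \cite{Young}: the kernel is
integrated against $dx$, and a bounded derivative of order $m$ gives $x$ at best
the H\"older exponent $m$. The proofs do not use this heuristic. The positive
part uses the jump form of Caputo derivatives \cite{Kol,HK}, the doubling of
variables of Ishii and Lions \cite{IL}, and the refined basic coupling of Luo and
Wang \cite{LW}. The negative part combines an estimate at Lebesgue points, in the
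manner of Calder\'on and Zygmund \cite{CZ}, with analyticity in the order.

Section~\ref{sec:FC} fixes the notation and reduces closability to a question on
measures. Section~\ref{sec:main} contains the main results: the sufficient
condition (Theorem~\ref{teo1}), the necessary condition (Theorem~\ref{teo2}),
density of the graph (Theorem~\ref{teo3}) and nonuniqueness (Theorem~\ref{teo4}).
Special forms of the order are discussed in Section~\ref{sec:cases}, and
Weierstrass and Brownian orders in Section~\ref{sec:ex}.


\section{The combined Caputo derivative of variable order}
\label{sec:FC}

Let $\alpha,\beta:[a,b]^2\to(0,1)$ be continuous, let
$\gamma=(\gamma_1,\gamma_2)\in[0,1]^2$ be nonzero, and put $\ell=b-a$. Write
$k_s(r)=r^{-s}/\Gamma(1-s)$ for $r>0$, and $k_s(r)=0$ for $r\le0$.

\begin{definition}[\cite{TAT}]
The combined Caputo derivative
$\D={}^CD_\gamma^{\alpha(\cdot,\cdot),\beta(\cdot,\cdot)}$ of $x\in C^1[a,b]$ is
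$$
\D x(t)=\int_a^bK(t,\t)x'(\t)\,d\t,\qquad
K(t,\t)=\gamma_1k_{\alpha(t,\t)}(t-\t)-\gamma_2k_{\beta(\t,t)}(\t-t).
$$
\end{definition}

If one of the weights is zero, the corresponding order plays no role, and we
define it by $\alpha(t,\t)=\beta(\t,t)$. In all cases we set
$$
m(t)=\max\{\alpha(t,t),\beta(t,t)\}.
$$
Fix $q<1$ larger than all values of the orders. For $s$ between the least and the
greatest of these values,
\begin{equation}
\label{kb}
|\partial_s^jk_s(r)|+r\,|\partial_r\partial_s^jk_s(r)|\le Cr^{-q},
\qquad j=0,1,\quad 0<r\le\ell.
\end{equation}
Hence $\D x$ is continuous. By Fubini's theorem, for each finite signed measure
$\mu$ on $[a,b]$,
\begin{equation}
\label{dual}
\int\D x\,d\mu=\int_a^bG_\mu\,x'\,d\t,\qquad\text{where}\quad
G_\mu(\t)=\int K(t,\t)\,d\mu(t)\in L^1(a,b).
\end{equation}
If $\mu=v\,dt$, we write $G_v$. We consider the functional of \cite{TAT} with
terminal time $b$:
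$$
\J(x)=\int_a^bL\bigl(t,x(t),\D x(t)\bigr)\,dt+\phi(x(b)),
$$
where $L$ and $\phi$ are continuous. We call $L$ \emph{superlinear} if
$L(t,y,v)\ge\Theta(|v|)$ for a continuous $\Theta$ with $\Theta(r)/r\to\infty$ as
$r\to\infty$.

\begin{definition}
Let $\Z$ be the space of all $f\in C[a,b]$ for which there are $x_n\in C^1[a,b]$
with $x_n\to0$ and $\D x_n\to f$ uniformly. We say that $\D$ is \emph{closable}
if $\Z=\{0\}$.
\end{definition}

By subtracting affine functions, one can always arrange that $x_n(a)=x_n(b)=0$.
The graph of $\D$ is dense in $C[a,b]\times C[a,b]$ exactly when $\Z=C[a,b]$.
Let $\N$ be the space of measures $\mu$ such that $G_\mu$ agrees almost
everywhere with a function of bounded variation.

\begin{lemma}
\label{lem:HB}
If $f\in C[a,b]$ and $\int f\,d\mu=0$ for all $\mu\in\N$, then $f\in\Z$.
\end{lemma}

\begin{proof}
Otherwise the Hahn--Banach theorem gives measures $\nu,\mu$ with
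$\int f\,d\mu\ne0$ and $\int x\,d\nu+\int\D x\,d\mu=0$ for all $x\in C^1[a,b]$.
Taking $x(a)=0$ and using \eqref{dual}, we get $G_\mu(\t)=-\nu((\t,b])$ almost
everywhere. Thus $\mu\in\N$, a contradiction.
\end{proof}


\section{Regularity conditions on the order}
\label{sec:main}

We begin with the sufficient condition. Suppose that, for some $\delta>0$ and all
$t,t',\t,\t'\in[a,b]$,
\begin{equation}
\label{hyp}
|\alpha(t,\t)-\alpha(t',\t')|+|\beta(\t,t)-\beta(\t',t')|
\le C\bigl(|t-t'|+|\t-\t'|\bigr)^{1-m(\t)+\delta}.
\end{equation}
We may decrease $\delta$, and we assume that $\delta<\min m$. The orders are
H\"older continuous, so
\begin{equation}
\label{comp}
r^{\alpha(\t,\t)}\le Cr^{\alpha(\t',\t')}\qquad
\text{whenever}\quad|\t-\t'|\le r\le1+3\ell,
\end{equation}
and the same holds for $\beta$ and $m$. For $0<\eta\le\delta$ put
$$
\|g\|_{(\eta)}=\sup|g|+\sup_{\t\ne\t'}
\frac{|g(\t)-g(\t')|}{|\t-\t'|^{1-m(\t)+\eta}}.
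$$
Under \eqref{hyp}, the function $G_v$ need not be differentiable even when $v$ is
smooth, so one cannot integrate by parts in \eqref{dual}. Instead we solve an
equation for the dual derivative with frozen orders,
$$
\Lambda u(t)=\gamma_2\int_a^tk_{\beta(t,t)}(t-y)u'(y)\,dy
-\gamma_1\int_t^bk_{\alpha(t,t)}(y-t)u'(y)\,dy.
$$
Related Schauder estimates on the whole space are proved in \cite{Kuhn}. We need a
Lipschitz bound up to the endpoints.

\begin{lemma}
\label{lem:Lip}
Assume \eqref{hyp}. There is $M$ such that, if $\|g\|_{(\delta/2)}\le1$, the
equation $u+\Lambda u=g$ on $[a,b]$ has a Lipschitz solution with $|u|\le1$ and
$|u'|\le M$. If $\gamma_2=0$ and $g=0$ on $[c,b]$, then this solution vanishes on
$[c,b]$.
\end{lemma}

\begin{proof}
Extend $u$ to $\R$ by the constants $u(a)$ and $u(b)$. For Lipschitz $u$,
integration by parts gives
\begin{equation}
\label{jump}
\Lambda u(t)=\int_\R\bigl(u(t)-u(t+z)\bigr)n_t(z)\,dz,\qquad
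n_t(z)=\begin{cases}
-\gamma_1k_{\alpha(t,t)}'(z),&z>0,\\
-\gamma_2k_{\beta(t,t)}'(-z),&z<0,
\end{cases}
\end{equation}
where $-k_s'(r)=sr^{-1-s}/\Gamma(1-s)>0$. Define $\Lambda_\e$ by the same formula
with $n_t^\e=n_t\mathbf 1_{\{|z|>\e\}}$. The map
$$
u\longmapsto\frac{g(t)+\int u(t+z)n_t^\e(z)\,dz}{1+\int n_t^\e(z)\,dz}
$$
is a contraction of the unit ball of $C[a,b]$. Its fixed point $u=u_\e$ solves
$u+\Lambda_\e u=g$. If $\gamma_2=0$ and $g=0$ on $[c,b]$, the map preserves the
functions vanishing on $[c,b]$, so $u_\e$ vanishes there.

Let $\omega(r)=\int_0^r(1+y^{\delta/4})^{-1}dy$. Then $0<\omega'\le1$ and, for
$d\le1$,
$$
2\omega(d)-\omega(2d)=\int_0^d\bigl(\omega'(y)-\omega'(y+d)\bigr)dy
\ge c_0d^{1+\delta/4}.
$$
Take $d_0\le1/4$, to be fixed below, $M=2/\omega(d_0)\ge1$ and $\e\le d_0$. We
claim that
$$
\kappa:=\max_{t,t'\in[a,b]}\bigl(u(t)-u(t')-M\omega(|t-t'|)\bigr)\le M\e.
$$
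Suppose not, and let $(t,t')$ be a maximum point. It is also a maximum point over
$\R^2$. Put $\zeta=t-t'$, $d=|\zeta|$, $\rho=\max\{d,\e\}$ and $m=m(t)$. As
$|u|\le1$, we have $0<d\le\rho\le d_0$. By maximality,
$$
\Phi(z,z'):=[u(t)-u(t+z)]-[u(t')-u(t'+z')]
\ge M\bigl(\omega(d)-\omega(|\zeta+z-z'|)\bigr).
$$
In particular $\Phi(z,z)\ge0$. Both $\Phi(z,0)$ and $\Phi(0,z)$ are at least
$-M\min\{|z|,\ell\}$, since they do not change when $z$ is truncated to
$[-\ell,\ell]$. Also $\Phi(z,z+\zeta)=u(t)-u(t')=\kappa+M\omega(d)$. Therefore
\begin{equation}
\label{pair}
\begin{split}
\Phi(z,z)+\Phi(z+\zeta,z+\zeta)&=\Phi(z,z+\zeta)+\Phi(z+\zeta,z)\\
&\ge\kappa+M\bigl(2\omega(d)-\omega(2d)\bigr)\ge c_1M\rho^{1+\delta/4}.
\end{split}
\end{equation}
With $n=\min\{n_t^\e,n_{t'}^\e\}$ we have
$$
\Lambda_\e u(t)-\Lambda_\e u(t')=\int\Phi(z,z)\,n\,dz
+\int\Phi(z,0)(n_t^\e-n)\,dz+\int\Phi(0,z)(n_{t'}^\e-n)\,dz.
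$$
On one of the half-lines $z>0$, $z<0$, the weight is positive and the order at
$t$ equals $m$. On that half-line, \eqref{comp} gives $n(z)\ge c_2\rho^{-1-m}$ for
$\rho<|z|<4\rho$. So $\int\min\{n(z),n(z+\zeta)\}dz\ge c_2\rho^{-m}$. By
\eqref{pair} and $\Phi(z,z)\ge0$, the first integral is at least
$\frac12c_1c_2M\rho^{1-m+\delta/4}$. By \eqref{hyp} and the mean value theorem in
the order, the sum of the other two is at least
$$
-M\int\min\{|z|,\ell\}\,|n_t-n_{t'}|\,dz\ge-CMd^{1-m+\delta}.
$$
On the other hand $u(t)>u(t')$, so the equation gives
$\Lambda_\e u(t)-\Lambda_\e u(t')\le g(t)-g(t')\le d^{1-m+\delta/2}$. Thus
$$
\tfrac12c_1c_2\,\rho^{\delta/4}\le C\rho^{\delta}+\rho^{\delta/2},
$$
with positive constants independent of $g$, $\e$ and $d_0$. This is false if
$d_0$ is small, which proves the claim.

Hence $|u_\e(t)-u_\e(t')|\le M(|t-t'|+\e)$. Along a sequence $\e\to0$, the $u_\e$
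converge uniformly to an $M$-Lipschitz function $u$. For $|z|>\e$ we have
$|u_\e(t)-u_\e(t+z)|\le\min\{2,2M|z|\}$, and dominated convergence gives
$u+\Lambda u=g$.
\end{proof}

We write $\|\cdot\|_p$ for the norm of $L^p(a,b)$, and
$\|x\|_*=\|x\|_1+|x(a)|+|x(b)|$.

\begin{theorem}
\label{teo1}
Assume \eqref{hyp}, and let $\sigma=\min m-\delta/2$. The following hold for
functions in $C^1[a,b]$.
\begin{itemize}
\item[(i)] For $0<h<\ell$,
$\displaystyle\int_a^{b-h}|x(t+h)-x(t)|\,dt\le Ch^\sigma
\bigl(\|\D x\|_1+\|x\|_*\bigr)$.
\item[(ii)] If $\|x_n\|_*\to0$ and $\|\D x_n\|_1$ is bounded, then $\D x_n\to0$
as distributions on $(a,b)$. In particular, $\D$ is closable.
\item[(iii)] If $\gamma_2=0$, then $\|x-x(a)\|_1\le C\|\D x\|_1$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $\theta(\t)=1-m(\t)+\delta<1$ and
$$
K_0(t,\t)=\gamma_1k_{\alpha(\t,\t)}(t-\t)-\gamma_2k_{\beta(\t,\t)}(\t-t),\qquad
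R=K-K_0,\qquad Sv(\t)=\int_a^bR(t,\t)v(t)\,dt.
$$
We first show that
\begin{equation}
\label{rem}
\|Sv\|_{(\delta)}\le C\|v\|_\infty.
\end{equation}
By \eqref{kb} and \eqref{hyp}, $|R(t,\t)|\le C|t-\t|^{\theta(\t)-q}$. Let
$d=|\t-\t'|$ and $r=|t-\t|$. If $r\ge2d$, we pass from $R(t,\t')$ to $R(t,\t)$ by
changing first the orders and then the argument of $k$. This gives
$$
|R(t,\t)-R(t,\t')|\le Cd^{\theta(\t)}r^{-q}+Cd\,r^{\theta(\t)-1-q}
\le Cd^{\theta(\t)}r^{-q}.
$$
If $r<2d$, then \eqref{comp} gives
$|R(t,\t)|+|R(t,\t')|\le Cd^{\theta(\t)}(|t-\t|^{-q}+|t-\t'|^{-q})$. Integration
in $t$ proves \eqref{rem}.

Define $[x]_\eta=\sup\{\int_a^bgx'\,d\t:\|g\|_{(\eta)}\le1\}$, which is finite.
Given $g$ with $\|g\|_{(\delta/2)}\le1$, take $u$ from Lemma~\ref{lem:Lip} and
put $v=-u'$. Then $G_v=\Lambda u+Sv=g-u+Sv$, so \eqref{dual} yields
$$
\int_a^bgx'\,d\t=\int_a^bv\,\D x\,dt+\int_a^b(u-Sv)x'\,d\t.
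$$
Since $\|u-Sv\|_{(\delta)}\le C$, we obtain
\begin{equation}
\label{first}
[x]_{\delta/2}\le C\|\D x\|_1+C[x]_\delta.
\end{equation}
Next let $\|p\|_{(\delta)}\le1$. Extend $p$ by constants and, for $0<h\le1$, put
$p_h(\t)=h^{-1}\int_0^hp(\t+y)\,dy$. Then $|p-p_h|(\t)\le h^{\theta(\t)}$ and
$|p_h'(\t)|\le h^{\theta(\t)-1}$. We use the first bound for increments longer
than $h$. For shorter ones we use the second, together with
$\|p\|_{(\delta)}\le1$. With \eqref{comp}, this gives
$\|p-p_h\|_{(\delta/2)}\le Ch^{\delta/2}$. Integrating $p_hx'$ by parts, we find
\begin{equation}
\label{interp}
[x]_\delta\le Ch^{\delta/2}[x]_{\delta/2}+h^{-1}\|x\|_*.
\end{equation}
For a fixed small $h$, \eqref{first} and \eqref{interp} imply
\begin{equation}
\label{apriori}
[x]_{\delta/2}\le C\bigl(\|\D x\|_1+\|x\|_*\bigr).
\end{equation}

(i) Let $\xi(t)$ be the sign of $x(t+h)-x(t)$ on $[a,b-h]$, and zero elsewhere.
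The integral in (i) equals $\int gx'$ with $g(\t)=\int_{\t-h}^\t\xi\,dt$. Since
$|g|\le h$ and $|g'|\le2$, we have $\|g\|_{(\delta/2)}\le Ch^\sigma$. Now apply
\eqref{apriori}.

(ii) For $\psi\in C_c^\infty(a,b)$,
$$
G_\psi(\t)=S\psi(\t)+\int_0^\ell\bigl[\gamma_1k_{\alpha(\t,\t)}(r)\psi(\t+r)
-\gamma_2k_{\beta(\t,\t)}(r)\psi(\t-r)\bigr]dr.
$$
So $\|G_\psi\|_{(\delta)}<\infty$, and
$|\int\psi\,\D x_n\,dt|\le C_\psi[x_n]_\delta$. By \eqref{apriori} and
\eqref{interp}, $\limsup_n[x_n]_\delta\le Ch^{\delta/2}$ for every $h$. Hence
$[x_n]_\delta\to0$.

(iii) Assume that $x(a)=0$, and put $Y(c)=\int_a^c|x|\,dt$. Repeat the proof of
\eqref{apriori} using only test functions that vanish on $[c,b]$. The functions
$u$, $Sv$ and $p_h$ then vanish on $[c,b]$ too, and $|\int p_hx'|\le h^{-1}Y(c)$.
So, for such $g$ and with $C$ independent of $c$,
$$
\int_a^bgx'\,d\t\le C\|g\|_{(\delta/2)}\bigl(\|\D x\|_1+Y(c)\bigr).
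$$
Take $g(\t)=\int_\t^b\xi\,dt$, where $\xi$ is the sign of $x$ on $[c-h,c]$ and
zero elsewhere. Then $Y(c)-Y(c-h)\le Ch^\sigma(\|\D x\|_1+Y(c))$. For $h=\ell/n$
with $n$ large this gives $Y(c)\le2Y(c-h)+\|\D x\|_1$, and $n$ iterations finish
the proof.
\end{proof}

Let $X$ be the closure of $\{(x(a),x(b),x,\D x):x\in C^1[a,b]\}$ in
$\R^2\times L^1\times L^1$. Under \eqref{hyp}, part (ii) shows that the last
component of an element of $X$ is determined by the other three. Thus $X$ is a
space of integrable functions $x$ with assigned endpoint values, and $\D$, $\J$
and estimate (i) extend to it.

\begin{corollary}
\label{cor1}
Assume \eqref{hyp}, and let $L$ be superlinear and convex in its last variable.
Then $\J$ is lower semicontinuous on $X$ for the norm $\|\cdot\|_*$, hence on
$C^1[a,b]$ for uniform convergence. If moreover $L(t,y,v)\ge\Theta(|v|)+|y|$ and
$\phi(y)\to\infty$ as $|y|\to\infty$, then $\J$ attains its minimum on
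$\{x\in X:x(a)=x_a\}$.
\end{corollary}

\begin{proof}
Let $\|x_n-x\|_*\to0$ with $\J(x_n)$ bounded. By superlinearity, a subsequence of
$\D x_n$ converges weakly in $L^1$. As $X$ is weakly closed, $x\in X$ and the
limit is $\D x$. Now use the classical theorem \cite{Ioffe}: if $L$ is continuous,
bounded below and convex in $v$, then $\int L(t,y,v)\,dt$ is sequentially lower
semicontinuous for strong $L^1$ convergence of $y$ and weak $L^1$ convergence of
$v$. Under the additional assumptions, a minimizing sequence is bounded in $X$.
By (i) and the Kolmogorov--Riesz theorem, it has a subsequence converging in
$\|\cdot\|_*$, to which the same argument applies.
\end{proof}

We turn to necessary conditions. We speak of \emph{memory orders} when the orders
depend only on the integration variable:
$$
\alpha(t,\t)=\alpha(\t),\qquad\beta(\t,t)=\beta(\t).
$$
In this case we write $w=(\alpha,\beta)$ and $\Delta_hw=w(\t+h)-w(\t)$, and we
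assume only that $w$ is continuous. Recall that $\aplim_{h\to0}\varphi(h)=0$ means
that, for each $\e>0$, the set $\{h:|\varphi(h)|>\e\}$ has Lebesgue density zero
at $h=0$. From here to the end of the proof of Theorem~\ref{teo3}, $o(A)$ denotes
a quantity bounded by $\varphi(h)A$ with $\aplim_{h\to0}\varphi(h)=0$.

For a finite signed measure $\mu$ on $[a,b]$, put
\begin{gather*}
P(\t,s)=\int k_s(t-\t)\,d\mu(t),\qquad Q(\t,s)=\int k_s(\t-t)\,d\mu(t),\\
\Psi_\mu(\t;s_1,s_2)=\gamma_1P(\t,s_1)-\gamma_2Q(\t,s_2).
\end{gather*}
Then $G_\mu(\t)=\Psi_\mu(\t;w(\t))$. The symbol $\nabla$ refers to $(s_1,s_2)$.

\begin{lemma}
\label{lem:chain}
For almost every $\t\in(a,b)$, we have $\int|t-\t|^{-s}d|\mu|(t)<\infty$ for all
$s<1$, so $P(\t,\cdot)$ and $Q(\t,\cdot)$ are holomorphic in $\re s<1$. Moreover,
for almost every $\t$, every $j\ge0$ and every linear combination $F$ of
derivatives of order $j$ of $\Psi_\mu$ with respect to $(s_1,s_2)$,
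\begin{equation}
\label{chain}
\begin{split}
F(\t+h;w(\t+h))-F(\t;w(\t))={}&\nabla F(\t;w(\t))\cdot\Delta_hw+o(|\Delta_hw|)\\
&+o\bigl(|h|^{1-m(\t)}\,\bigl|\log|h|\bigr|^j\bigr).
\end{split}
\end{equation}
\end{lemma}

\begin{proof}
By Lebesgue's differentiation theorem, for almost every $\t$ there is a constant
$c$ such that $\mu=c\,dt+\mu_1$ on $[a,b]$ and $|\mu_1|([\t-r,\t+r])/r\to0$ as
$r\to0$. This gives the first assertion. Fix such a $\t$ and put
$$
Z_h(s)=|h|^{s-1}\bigl(P(\t+h,s)-P(\t,s)\bigr).
$$
We claim that $\sup_\Sigma|Z_h|=o(1)$ for each compact set $\Sigma$ in a strip
$0<\sigma_1\le\re s\le\sigma_2<1$.

The measure $c\,dt$ contributes $c\,k_{s-1}(b-\t)$ to $P$, and so contributes
$O(|h|^{\sigma_1})$ to $Z_h$. For $\mu_1$, let $r\le|h|\le2r$ and $y=|t-\t|/r$.
Uniformly in $s\in\Sigma$,
$$
|h|^{\re s-1}\,|k_s(t-\t-h)-k_s(t-\t)|\le\frac Cr
\begin{cases}
y^{-1-\sigma_1},&y>4,\\
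y^{-\sigma_2}+(|t-\t-h|/r)^{-\sigma_2},&y\le4.
\end{cases}
$$
The mean of the right-hand side over $r\le|h|\le2r$ is at most
$Cr^{-1}\min\{y^{-\sigma_2},y^{-1-\sigma_1}\}$. The integral of this function
against $|\mu_1|$ is at most
$$
C\sum_{i\in\mathbb Z}\min\{2^{i(1-\sigma_2)},2^{-i\sigma_1}\}\,
\frac{|\mu_1|([\t-2^ir,\t+2^ir])}{2^ir},
$$
which tends to zero with $r$ by dominated convergence. Chebyshev's inequality
now proves the claim.

By Cauchy's estimates for $Z_h$, for each $i\ge0$,
$$
\partial_s^i\bigl(P(\t+h,s)-P(\t,s)\bigr)
=o\bigl(|h|^{1-s}\bigl|\log|h|\bigr|^i\bigr),
$$
uniformly for $s$ in compact subsets of $(0,1)$. The same holds for $Q$. Hence
$F(\t+h;w(\t))-F(\t;w(\t))$ has the size of the last term of \eqref{chain}. Also
$\nabla F(\t+h;\cdot)-\nabla F(\t;\cdot)=o(1)$, uniformly near $w(\t)$. Apply the
mean value theorem to $F(\t+h;\cdot)$ and use the continuity of $w$.
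\end{proof}

\begin{theorem}
\label{teo2}
Let $\alpha,\beta$ be continuous memory orders. Suppose that the condition
\begin{equation}
\label{nec}
\aplim_{h\to0}\frac{|\alpha(\t+h)-\alpha(\t)|+|\beta(\t+h)-\beta(\t)|}
{|h|^{1-m(\t)}}=0
\end{equation}
fails on a set of positive measure. Then $\D$ is not closable. Moreover, for each
$1\le p<\infty$, the functional $\int_a^b|\D x|^pdt$ is not lower semicontinuous
for uniform convergence on $\{x\in C^1[a,b]:x(a)=x(b)=0\}$.
\end{theorem}

\begin{proof}
Let $E$ be the Borel set where \eqref{nec} fails. For $\mu\in\N$, put
$V_\mu(\t)=\nabla\Psi_\mu(\t;w(\t))$. Functions of bounded variation are
differentiable almost everywhere. So, for almost every $\t$, the left-hand side
of \eqref{chain} with $F=\Psi_\mu$ is $O(|h|)$ for almost all small $h$, and
$$
V_\mu(\t)\cdot\Delta_hw=o\bigl(|\Delta_hw|+|h|^{1-m(\t)}\bigr).
$$
If two linearly independent vectors have this property at $\t$, then \eqref{nec}
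holds at $\t$. Therefore, for any $\mu,\tilde\mu\in\N$, the vectors $V_\mu$ and
$V_{\tilde\mu}$ are linearly dependent almost everywhere on $E$. If
$\gamma_1\gamma_2=0$, then $V_\mu$ has a zero component and $\Delta_hw$ is
parallel to $(1,1)$. In that case $V_\mu=0$ almost everywhere on $E$.

It follows that there are a Borel set $E'\subset E$ of positive measure and a
bounded Borel field $\xi=(\xi_1,\xi_2)$ on $E'$ such that
$(\gamma_1\xi_1,\gamma_2\xi_2)$ never vanishes and
$$
\xi\cdot V_\mu=0\quad\text{almost everywhere on $E'$, for each }\mu\in\N.
$$
Indeed, if every $V_\mu$ vanishes almost everywhere on $E$, take $E'=E$ and
$\xi=(1,1)$. Otherwise $\gamma_1\gamma_2>0$, and some $V_{\tilde\mu}$ is nonzero
on a set $E'\subset E$ of positive measure. We then take for $\xi$ the unit
normal to $V_{\tilde\mu}$.

Write $\dot k_s=\partial_sk_s$. For a Borel set $B\subset E'$ define
$$
f_B(t)=\int_B\bigl[\gamma_1\xi_1(\t)\dot k_{\alpha(\t)}(t-\t)
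-\gamma_2\xi_2(\t)\dot k_{\beta(\t)}(\t-t)\bigr]d\t.
$$
By \eqref{kb}, $f_B$ is continuous and
$\int f_B\,d\mu=\int_B\xi\cdot V_\mu\,d\t=0$ for all $\mu\in\N$. So $f_B\in\Z$ by
Lemma~\ref{lem:HB}. If all the $f_B$ were zero, the integrand would vanish for
almost all $(t,\t)\in[a,b]\times E'$. This is impossible, because
\begin{equation}
\label{kdot}
\dot k_s(r)=k_s(r)\Bigl(\log\frac1r+\frac{\Gamma'(1-s)}{\Gamma(1-s)}\Bigr)
\end{equation}
has only one zero $r>0$. Hence $\Z\ne\{0\}$.

Take $x_n\to0$, with zero endpoint values, such that $\D x_n\to f\ne0$ uniformly.
Fix $n$ with $\|\D x_n-f\|_p<\|\D x_n\|_p$. As $i\to\infty$, we have
$x_n-x_i\to x_n$ uniformly, while $\|\D(x_n-x_i)\|_p\to\|\D x_n-f\|_p$. So lower
semicontinuity fails at $x_n$.
\end{proof}

\begin{remark}
If the integration by parts formulas recalled in \cite[Theorem~2.1]{TAT} hold for
all $C^1$ functions, with integrable Riemann--Liouville derivatives, then $\D$ is
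closable. So continuity of the orders is not enough for those formulas. For
memory orders they require \eqref{nec} almost everywhere.
\end{remark}

In the next theorem the two orders oscillate in a fixed proportion, and we obtain
much more than $\Z\ne\{0\}$.

\begin{definition}
\label{def:rough}
A unit vector $e\in\R^2$ is a \emph{rough direction} of $w$ at $\t$ if there is
$\lambda<1-m(\t)$ such that, for every $\e>0$, the set
$$
\Bigl\{h:\ |\Delta_hw|\ge|h|^\lambda,\quad
\min_\pm\Bigl|\frac{\Delta_hw}{|\Delta_hw|}\pm e\Bigr|<\e\Bigr\}
$$
does not have density zero at $h=0$.
\end{definition}

\begin{theorem}
\label{teo3}
Let $\alpha,\beta$ be continuous memory orders, and let $e=(e_1,e_2)$ be a rough
direction at every point of a set $E$ of positive measure.
\begin{itemize}
\item[(i)] If $\gamma_1e_1\ne0$ and $\gamma_2e_2\ne0$, then the graph of $\D$ is
dense in $C[a,b]\times C[a,b]$.
\item[(ii)] If $\gamma_1e_1\ne0$ and $\gamma_2e_2=0$, then $\Z$ contains every
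continuous function that vanishes on $[a,\essinf E]$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\mu\in\N$. Put $F_j=(e\cdot\nabla)^j\Psi_\mu$ and, for $j\ge1$,
$A_j=\{\t:F_j(\t;w(\t))=0\}$. Almost every $\t\in E$ has the following three
properties: Lemma~\ref{lem:chain} holds at $\t$; $G_\mu(\t+h)-G_\mu(\t)=O(|h|)$
for almost all small $h$; and $\t$ is a density point of each $A_j$ that contains
it. Fix such a $\t$.

Suppose that the left-hand side of \eqref{chain}, with $F=F_j$, is $O(|h|)$ on a
set of density one. Then
$\nabla F_j(\t;w(\t))\cdot\Delta_hw=o(|\Delta_hw|+|h|^\lambda)$. Restrict $h$ to
the set in Definition~\ref{def:rough} and divide by $|\Delta_hw|$. We get
$|e\cdot\nabla F_j|\le\e|\nabla F_j|$ at $(\t;w(\t))$ for every $\e>0$, so
$\t\in A_{j+1}$. Since $\t$ is then a density point of $A_{j+1}$, our supposition
holds for $j+1$. It holds for $j=0$, so $\t\in A_j$ for all $j\ge1$. Writing
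$(\alpha,\beta)$ for $w(\t)$, we conclude by analyticity that
\begin{equation}
\label{const}
\gamma_1P(\t,\alpha+e_1z)-\gamma_2Q(\t,\beta+e_2z)
\quad\text{does not depend on }z.
\end{equation}

Note that $\mu(\{\t\})=0$. Let $\mu_+$ and $\mu_-$ be the images under
$t\mapsto|t-\t|$ of the restrictions of $\mu$ to $(\t,b]$ and $[a,\t)$. Then
$$
P(\t,s)=\frac1{\Gamma(1-s)}\int r^{-s}d\mu_+(r),\qquad
Q(\t,s)=\frac1{\Gamma(1-s)}\int r^{-s}d\mu_-(r).
$$
Both functions tend to zero faster than any exponential as $s\to-\infty$. If
$\mu_\pm\ne0$ and $R_\pm>0$ is the maximum of its support, then
\begin{equation}
\label{mom}
\limsup_{y\to+\infty}\Bigl|\int r^y\,d\mu_\pm(r)\Bigr|^{1/y}=R_\pm.
\end{equation}
Indeed, the inequality $\le$ is clear. If it were strict, the Cauchy transform
$\sum_{n\ge0}\zeta^{-n-1}\int r^nd\mu_\pm$ would be holomorphic in $|\zeta|>R'$
for some $R'<R_\pm$. By Stieltjes inversion, $\mu_\pm$ would vanish on
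$(R',\infty)$. In particular, $P(\t,\cdot)$ is constant only if $\mu_+=0$, and
$Q(\t,\cdot)$ is constant only if $\mu_-=0$.

In case (ii), \eqref{const} says that $P(\t,\cdot)$ is constant. So $\mu$ vanishes
on $(\t,b]$ for almost every $\t\in E$, and Lemma~\ref{lem:HB} gives the result.

In case (i) we show that $\mu=0$, which suffices by Lemma~\ref{lem:HB}. We may
assume that $e_1>0$. Suppose first that $e_2<0$. The first term of \eqref{const}
is holomorphic near $\re z\le0$ and the second near $\re z\ge0$. By Stirling's
formula, each is bounded by $C\exp(C|z|)$ on its closed half-plane. Hence
$P(\t,\alpha+e_1z)$ extends to an entire function of exponential type. Such a
function vanishes identically if it decays faster than every exponential along a
ray \cite[Chapter~5]{Boas}. So $P(\t,\cdot)=0$, $Q(\t,\cdot)$ is constant, and
$\mu=0$.

Suppose now that $e_2>0$. Letting $z\to-\infty$ in \eqref{const}, we see that
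$$
\gamma_1P(\t,\alpha-e_1y)=\gamma_2Q(\t,\beta-e_2y),\qquad y>0.
$$
If $\mu\ne0$, both $\mu_+$ and $\mu_-$ are therefore nonzero. Take the upper limit
of $\log|\cdot|/(y\log y)$ on both sides. By \eqref{mom} and Stirling's formula,
$e_1=e_2$. Now multiply both sides by $\Gamma(e_1y)$ and take the upper limit of
$|\cdot|^{1/(e_1y)}$. This gives $R_+=R_-$. Thus $\t$ is the midpoint of the
smallest interval containing the support of $\mu$. This cannot hold for almost
every $\t\in E$, so $\mu=0$.
\end{proof}

\begin{corollary}
\label{cor2}
In case (i) of Theorem~\ref{teo3}, let $L$ be superlinear. Then the lower
semicontinuous envelope of $\J$ for uniform convergence, with or without fixed
endpoint values, is
$$
\overline{\J}(y)=\int_a^b\min_{v\in\R}L(t,y(t),v)\,dt+\phi(y(b)),
\qquad y\in C[a,b].
$$
\end{corollary}

\begin{proof}
The function $\min_vL$ is continuous, so $\overline{\J}$ is continuous, and
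$\overline{\J}\le\J$. Given $y$ and $\e>0$, there is a step function $f$, and
hence also a continuous one, with
$\int L(t,y,f)\,dt<\int\min_vL(t,y,v)\,dt+\e$. Choose $x_n\to y$ with
$\D x_n\to f$ uniformly, and correct the endpoint values by affine functions.
Then $\lim\J(x_n)<\overline{\J}(y)+\e$.
\end{proof}

\begin{remark}
Roughness alone does not give a dense graph. Let $\gamma_1\gamma_2>0$ and
$\mu=dt$, so that
$G_\mu(\t)=\gamma_1k_{\alpha(\t)-1}(b-\t)-\gamma_2k_{\beta(\t)-1}(\t-a)$. Start
from constant orders $\alpha_0,\beta_0$. Add to $\alpha_0$ any small continuous
function supported in a compact subinterval of $(a,b)$ on which
$\dot k_{\beta_0-1}(\t-a)\ne0$. By the implicit function theorem, $\beta$ can be
changed so that $G_\mu$ stays the same. Then $|\int\D x\,dt|\le C\max|x|$.
\end{remark}

Our last theorem shows that the exponent in Theorem~\ref{teo1}(iii) cannot be
lowered, even if one asks only that $\D x=0$ should force $x$ to be constant.

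\begin{theorem}
\label{teo4}
Let $s_0\in(0,1)$ and $\gamma=(1,0)$. There are an order
$\alpha:[a,b]^2\to(0,1)$ and a nonconstant $x\in C^\infty[a,b]$ such that
$\alpha(t,t)=s_0$ for all $t$, $\alpha\in C^\theta([a,b]^2)$ for every
$\theta<1-s_0$, and $\D x=0$ on $[a,b]$.
\end{theorem}

\begin{proof}
We may take $a=0$. Fix a nonzero real $\chi\in C_c^\infty(1,3/2)$, and put
$$
N_n=2^{n^{3/2}},\qquad f_n(t)=2^{-n^2}\chi(2^nt)\cos(N_n2^nt),\qquad
f=\sum_{n\ge n_0}f_n,
$$
with $n_0$ large. The $f_n$ are supported in the disjoint intervals
$I_n=(2^{-n},\frac32\,2^{-n})$, and $f\in C^\infty(\R)$. Let $x=k_{1-s_0}*f$. Then
$x$ is smooth and $k_{s_0}*x'=f$, so $x$ is not constant on $[0,b]$.

We estimate $c_n=\int f_nx'\,dt$. Write $x'=\mathcal Tf$, where
$\mathcal Tg=k_{1-s_0}*g'$. The Fourier multiplier of $\mathcal T$ is
$(i\xi)^{1-s_0}$, with real part $\sin(\pi s_0/2)|\xi|^{1-s_0}$. By Plancherel's
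theorem and scaling, for large $n$,
$$
\int f_n\,\mathcal Tf_n\,dt\ge c\,2^{-2n^2-ns_0}N_n^{1-s_0},\qquad c>0.
$$
For $j<n$, $\mathcal Tf_j$ vanishes on $I_n$. The function $\sum_{j>n}f_j$ is
bounded by $C2^{-n^2}$, and its support is at distance at least $2^{-n-2}$ from
$I_n$. Since $|k_{1-s_0}'(r)|\le Cr^{s_0-2}$, it contributes
$O(2^{-2n^2-ns_0})$ to $c_n$. Hence
$c_n\ge\frac c2\,2^{-2n^2-ns_0}N_n^{1-s_0}$ for $n\ge n_0$.

Put $\kappa_n(t,\t)=f_n(t)f_{n+1}(\t)/c_{n+1}$. Its support is a compact subset of
$I_n\times I_{n+1}$, where $2^{-n-2}<t-\t<2^{-n}$. With $\nabla$ now the gradient
in $(t,\t)$,
$$
|\kappa_n|\le C8^nN_{n+1}^{s_0-1},\qquad
|\nabla\kappa_n|\le C16^nN_{n+1}^{s_0}.
$$
Fix a compact interval $U\subset(0,1)$ with $s_0$ in its interior. By
\eqref{kdot}, $\dot k_s(r)\ge1$ for $s\in U$ and small $r$. So, for $n_0$ large,
the equation
$$
k_{s_0+\alpha_n(t,\t)}(t-\t)=k_{s_0}(t-\t)-\kappa_n(t,\t)
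$$
defines a smooth function $\alpha_n$ on $I_n\times I_{n+1}$ with
$s_0+\alpha_n\in U$ and $|\alpha_n|\le|\kappa_n|$. Extend it by zero.
Differentiating the equation gives
$|\nabla\alpha_n|\le|\nabla\kappa_n|+C4^n|\kappa_n|$. By interpolation,
$$
\|\alpha_n\|_{C^\theta}\le C32^nN_{n+1}^{\theta+s_0-1},
$$
which is summable for each $\theta<1-s_0$. The order
$\alpha=s_0+\sum_{n\ge n_0}\alpha_n$ therefore has the stated regularity, and it
equals $s_0$ on the diagonal. Finally,
$$
\D x(t)=(k_{s_0}*x')(t)-\sum_{n\ge n_0}\frac{f_n(t)}{c_{n+1}}
\int f_{n+1}x'\,d\t=f(t)-f(t)=0.\qedhere
$$
\end{proof}


\section{Particular cases}
\label{sec:cases}

Besides memory orders, two other forms of the order are standard \cite{LH}. For
both, classical arguments give closability with no regularity beyond continuity.
So Theorem~\ref{teo2} does not extend to them.

\subsection{Orders depending on the running time}

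Let $\alpha(t,\t)=\alpha(t)$ and $\beta(\t,t)=\beta(t)$, as in the examples of
\cite{TAT}. Then $\D$ has the form \eqref{jump} with a nonnegative kernel, so
$\D x\ge0$ at a maximum point of $x$. Suppose that $x_n\to0$ and $\D x_n\to f$
uniformly, and let $y(t)=-(t-t_0)^2$. The maximum points of $x_n+\e y$ tend to
$t_0$, so $f(t_0)+\e\,\D y(t_0)\ge0$ for all $\e>0$. Thus $f\ge0$, and likewise
$f\le0$.

\subsection{Orders depending on the elapsed time}

If the orders are functions of $|t-\t|$, then $K$ is an integrable function of
$t-\t$. So $G_\psi$ is smooth for every $\psi\in C_c^\infty(a,b)$, and integration
by parts in \eqref{dual} shows that $\D$ is closable.

\subsection{The left derivative with a memory order}

Let $\gamma=(1,0)$ and $\alpha=\alpha(\t)$. If
$|\alpha(\t+h)-\alpha(\t)|\le C|h|^{1-\alpha(\t)+\delta}$, then
Theorem~\ref{teo1}(iii) shows that solutions of $\D x=f$, $x(a)=0$ are stable in
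$L^1$. Suppose instead that at each point $\t$ of a set $E$ of positive measure
there is $\lambda<1-\alpha(\t)$ such that
$\{h:|\alpha(\t+h)-\alpha(\t)|\ge|h|^\lambda\}$ does not have density zero. Put
$t_*=\essinf E$. If $x$ vanishes on $[a,t_*]$, so does $\D x$. By
Theorem~\ref{teo3}(ii), any two continuous functions $y,f$ vanishing on $[a,t_*]$
are therefore uniform limits of some $x_n$ and $\D x_n$. Thus a short rough
episode destroys stability at all later times, even if the order is constant
afterwards.


\section{Examples}
\label{sec:ex}

Let $\gamma_1\gamma_2>0$, and consider memory orders
$$
\alpha(\t)=\alpha_0+c_1W(\t),\qquad\beta(\t)=\beta_0+c_2W(\t),\qquad c_1c_2\ne0,
$$
with values in $(0,1)$. Let $e$ be the unit vector along $(c_1,c_2)$.

First take the Weierstrass function $W(\t)=\sum_{n\ge0}2^{-nH}\cos(2^n\t)$, with
$0<H<1$, which is of class $C^H$. We recall a classical argument for lacunary
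series \cite{Kahane}. Choose a Schwartz function $\psi$ such that
$\int\exp(i\xi y)\psi(y)\,dy$ is supported in $1/2<\xi<2$ and equals $1$ at
$\xi=1$. For all $\t$ and $n$,
$$
\Bigl|\int2^{nH}\bigl(W(\t+2^{-n}y)-W(\t)\bigr)\psi(y)\,dy\Bigr|=\frac12.
$$
By dominated convergence, $(W(\t+h)-W(\t))/|h|^H$ cannot have approximate limit
zero. So $e$ is a rough direction wherever $m(\t)<1-H$. Consequently:
\begin{itemize}
\item if $\min m>1-H$, then \eqref{hyp} holds and Corollary~\ref{cor1} applies;
\item if $\min m<1-H$, then the graph of $\D$ is dense and Corollary~\ref{cor2}
applies.
\end{itemize}
For instance, take $H=1/2$, $\gamma=(1/2,1/2)$, $\beta=1/4+W/100$, and minimize
$$
\int_0^{10}\bigl[(\D x(t)-1)^2+x(t)^2\bigr]dt,\qquad x(0)=x(10)=0.
$$
If $\alpha=2/3+W/100$, the infimum is positive, by Theorem~\ref{teo1}(ii). If
$\alpha=1/3+W/100$, the infimum is zero and is not attained.

As a second example take $W=\arctan B$, where $B$ is a Brownian motion on $[a,b]$.
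Almost surely, $W\in C^\theta$ for all $\theta<1/2$. For $\lambda>1/2$, the
probability that $|B(\t+h)-B(\t)|<|h|^\lambda$ is at most $|h|^{\lambda-1/2}$.
This is integrable near $0$ for the measure $dh/|h|$. By Fubini's theorem, almost
surely, for almost every $\t$ and all rational $\lambda>1/2$, the set of such $h$
has density zero. So $e$ is a rough direction at almost every $\t$ with
$m(\t)<1/2$. Hence, almost surely, Tonelli's theory holds if $\min m>1/2$, and the
graph of $\D$ is dense if $\min m<1/2$. In both examples, the case of equality is
left open.


\begin{thebibliography}{99}

\bibitem{AA}
H. Abbas and A. Azzouz, Fractional Sobolev spaces and variational problems with
variable-order operators on time scales, arXiv:2603.00872 (2026).

\bibitem{book}
R. Almeida, D. Tavares and D. F. M. Torres, \emph{The Variable-Order Fractional
Calculus of Variations}, Springer, Cham, 2019.

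\bibitem{Boas}
R. P. Boas, \emph{Entire Functions}, Academic Press, New York, 1954.

\bibitem{Bourdin}
L. Bourdin, Existence of a weak solution for fractional Euler--Lagrange equations,
\emph{J. Math. Anal. Appl.} 399 (2013), 239--251.

\bibitem{BOT}
L. Bourdin, T. Odzijewicz and D. F. M. Torres, Existence of minimizers for
generalized Lagrangian functionals and a necessary optimality condition.
Application to fractional variational problems, \emph{Differential Integral
Equations} 27 (2014), 743--766.

\bibitem{CZ}
A. P. Calder\'on and A. Zygmund, Local properties of solutions of elliptic partial
differential equations, \emph{Studia Math.} 20 (1961), 171--225.

\bibitem{HK}
M. E. Hern\'andez-Hern\'andez and V. N. Kolokoltsov, On the solution of two-sided
fractional ordinary differential equations of Caputo type, arXiv:1701.04912.

\bibitem{Ioffe}
A. D. Ioffe, On lower semicontinuity of integral functionals. I, \emph{SIAM J.
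Control Optim.} 15 (1977), 521--538.

\bibitem{IL}
H. Ishii and P.-L. Lions, Viscosity solutions of fully nonlinear second-order
elliptic partial differential equations, \emph{J. Differential Equations} 83
(1990), 26--78.

\bibitem{Kahane}
J.-P. Kahane, Lacunary Taylor and Fourier series, \emph{Bull. Amer. Math. Soc.} 70
(1964), 199--213.

\bibitem{Kol}
V. N. Kolokoltsov, On fully mixed and multidimensional extensions of the Caputo
and Riemann--Liouville derivatives, related Markov processes and fractional
differential equations, arXiv:1501.03925.

\bibitem{Kuhn}
F. K\"uhn, Schauder estimates for Poisson equations associated with non-local
Feller generators, \emph{J. Theoret. Probab.} 34 (2021), 1506--1578.

\bibitem{LH}
C. F. Lorenzo and T. T. Hartley, Variable order and distributed order fractional
operators, \emph{Nonlinear Dynam.} 29 (2002), 57--98.

\bibitem{LW}
D. Luo and J. Wang, Refined basic couplings and Wasserstein-type distances for
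SDEs with L\'evy noises, \emph{Stochastic Process. Appl.} 129 (2019), 3129--3173.

\bibitem{SCC}
H. Sun, Y. Chen and W. Chen, Random-order fractional differential equation models,
\emph{Signal Process.} 91 (2011), 525--530.

\bibitem{TAT}
D. Tavares, R. Almeida and D. F. M. Torres, Optimality conditions for fractional
variational problems with dependence on a combined Caputo derivative of variable
order, \emph{Optimization} 64 (2015), 1381--1391; arXiv:1501.02082.

\bibitem{Young}
L. C. Young, An inequality of the H\"older type, connected with Stieltjes
integration, \emph{Acta Math.} 67 (1936), 251--282.

\bibitem{Zheng}
X. Zheng, Approximate inversion for Abel integral operators of variable exponent
and applications to fractional Cauchy problems, arXiv:2110.00752.

\bibitem{Zheng2}
X. Zheng, Two methods addressing variable-exponent fractional initial and boundary
value problems and Abel integral equation, arXiv:2404.09421.

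\end{thebibliography}

\end{document}
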